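# UNRAVELING AND CAPTURE UNDER AUTONOMOUS CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of autonomous distributed learning, each client compares its gradient norm with the mean norm of the previous round's participants, and tends to stay out when its own is larger. The departing clients lower this mean, which may drive out further clients. In this paper, we ask where this process stops. For strongly convex losses with distinct minimizers and exact gradients, we prove that one client almost surely captures the model: it becomes the only participant, and the model converges to its private optimum. We then show that, for $N$ random clients in dimension $d\ge3$, the capture time has a sharp transition at an explicit autonomy level $b_c(d)\in(2d-2,2d)$. For mean estimation in a class of unimodal populations that includes all Gaussians, the transition holds from every initial model. Below $b_c(d)$, a constant fraction of the clients keep the model near the optimum for exponentially many rounds. Above it, capture takes $\log N/(d\log(1/\lambda))+O_P(1)$ rounds, with $\lambda$ explicit, and the model stops short of the optimum by a distance that does not vanish with $N$. For general losses and populations, the same $b_c(d)$ decides whether low participation is irreversible.

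## 1 INTRODUCTION

In federated learning (FL) (McMahan et al., 2017), a server trains one model by averaging the updates of the clients that take part in each round. Convergence is well understood when their availability is exogenous, even if it is irregular (Wang & Ji, 2022) or correlated over time (Sun et al., 2025).

Less is known when clients react to the learning process. For example, Cho et al. (2022) studied clients who require their loss to be below a personal threshold. Han et al. (2023) showed that clients who leave once they are satisfied can damage the final model. Hu et al. (2023) let the benefit of joining depend on the size of the coalition, and characterized its tipping points. In these works, each client's threshold or cost is fixed in advance.

Anonymous (2027) introduced a framework in which an autonomy parameter $b$ controls participation. They derived a critical value of $b$ for homogeneous clients who react to the number of participants. For heterogeneous clients, they proposed a second rule (their equation 69), whose threshold is *the mean gradient norm of the previous participants*. They simulated it with two groups of clients, and observed that one group drives out the other. They gave no theorem for this rule, and left fully heterogeneous clients to future work.

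With a continuum of client types, however, the selection need not end when one group has left. Some of the remaining clients are above the new mean, as in Akerlof's (1970) market for lemons. In this paper, we ask whether participation unravels completely, and how long this takes. Our main *contributions* are as follows:

- In Section 3, we prove that a single client eventually captures the model, for every $b>0$.
- In Section 4, we derive a critical threshold $b_c(d)$ that does not depend on the losses, the client distribution, or the learning rate. It separates exponentially long cooperation from capture in logarithmic time. Above it, we locate the capture time within a window of constant width. These results concern the exact process with $N$ fixed clients.
- In Section 5, we show that the mean-field threshold persists under small gradient noise.

Appendix A discusses related work, and Appendices B–D contain the proofs.

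## 2 Problem Formulation

Client $i\in\{1,\dots,N\}$, where $N\ge2$, has a loss $F_i(\theta)=\phi_i(\theta-z_i)$ on $\mathbb R^d$, with minimizer $z_i$ and gradient $g_i=\nabla F_i$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Strong Convexity and Smoothness).** *Each $\phi_i$ satisfies $\nabla\phi_i(0)=0$ and $\mu I\preceq\nabla^2\phi_i\preceq I$, with $\mu>0$, and has an $M$-Lipschitz Hessian. The learning rate satisfies $0<\eta\le1/2$.*

Taking the smoothness constant to be $1$ is a normalization. It gives $\mu|\theta-z_i|\le|g_i(\theta)|\le|\theta-z_i|$.

In round $r$, the active set $S_r$ determines a new model and a *benchmark*:

$$\theta_r=\theta_{r-1}-\frac{\eta}{|S_r|}\sum_{i\in S_r}g_i(\theta_{r-1}),\qquad s_r=\frac1{|S_r|}\sum_{i\in S_r}|g_i(\theta_{r-1})|. \tag{1}$$

Every client, active or not, then joins $S_{r+1}$ independently with probability

$$w\!\left(\frac{|g_i(\theta_{r-1})|}{s_r}\right),\qquad w(u):=\frac1{1+e^{b(u-1)}}. \tag{2}$$

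This is the rule of Anonymous (2027), including its one-round delay, with exact gradients and a common $b>0$.

The triple $X_r=(\theta_{r-1},\,\theta_r-\theta_{r-1},\,s_r)$ is a Markov chain. A *state* is a triple $x=(y,\delta,s)$ with $|\delta|\le s/2$, and we set

$$p_i(x):=w(|g_i(y)|/s),\qquad \|x\|:=|y|+4|\delta|+|s|,\qquad V(x):=s+4|\delta|\in[s,3s].$$

Every state produced by (1) is *admissible*, meaning that some client has $|g_i(y)|\le s$. A draw from such a state is non-empty with probability at least $1/2$. We repeat empty draws and count only non-empty rounds. With distinct minimizers, $s_r=0$ occurs only when a lone participant is at its optimum, and we then keep it as the only participant.

The *capture time* $\tau$ is the first $r\ge2$ such that $S_r=S_{r+1}=\dots=\{i^\star\}$ for some client $i^\star$.

## 3 Finite Population Analysis

While the benchmark is positive, rule (2) gives every absent client a positive probability of returning. Nevertheless, all clients but one eventually stop returning.

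**Theorem 1 (Capture by a Single Client).** *Under Assumption 1, suppose that the minimizers are distinct. For every $b>0$ and every admissible initial state, almost surely $\tau<\infty$ and $\theta_r\to z_{i^\star}$.*

The proof appears in Appendix B. A client that participates alone sets the benchmark equal to its own gradient norm, which gradient descent shrinks geometrically. Its own participation probability stays at $1/2$, while those of the others decay doubly exponentially. The remaining question is whether this happens within a realistic number of rounds.

## 4 Large Population Analysis

### 4.1 Assumptions and Mean-Field Properties

**Assumption 2 (Random Population).** *The pairs $(\phi_i,z_i)$ are i.i.d. and are drawn once, before training. Given $\phi$, the minimizer has a density $f_\phi$. These densities have a common upper bound and a common Lipschitz constant. The marginal density $f=\mathbb Ef_\phi$ is positive, and $\mathbb E|z|^2<\infty$.*

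Replacing the sums in (1) by expectations over a random client gives the mean-field map

$$\Phi(x):=\left(y+\delta,\ -\eta\,\frac{\mathbb E[p(x)\,g(y+\delta)]}{\mathbb E\,p(x)},\ \frac{\mathbb E[p(x)\,|g(y+\delta)|]}{\mathbb E\,p(x)}\right). \tag{3}$$

Its orbit is $\bar x_r=(\bar y_r,\bar\delta_r,\bar s_r)=\Phi^{r-1}(\bar x_1)$. We allow two initializations, both independent of $N$.

1. **Cold start:** everyone participates in round $1$, and $\bar x_1=(\theta_0,-\eta\,\mathbb Eg(\theta_0),\mathbb E|g(\theta_0)|)$.
2. **Prescribed start:** $X_1=\bar x_1$ is a given state with $\bar s_1>0$.

Unless we condition on the population, probabilities are over both the population and the participation draws. "With high probability" (w.h.p.) refers to $N\to\infty$, and $O_P(1)$ denotes a tight sequence. Positive constants $c,C$ may change between occurrences and never depend on $N$.

The dynamics at low participation are governed by

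$$\lambda=\lambda(b,d):=\frac{\int_0^\infty u^{d}\,w(u)\,\mathrm du}{\int_0^\infty u^{d-1}\,w(u)\,\mathrm du}. \tag{4}$$

**Lemma 1 (Properties of the Mean-Field Map).** *Under Assumptions 1 and 2, fix $K$ and write $\Phi(x)=(y',\delta',s')$. Uniformly over states with $|y|\le K$ and $0<s\le K$:*

*(a) $cs^d\le\mathbb E\,p(x)\le Cs^d$.*

*(b) $\max\{cs,\ \lambda s-Cs^2\}\le s'\le\lambda s+|\delta|+Cs^2$, and $|\delta'|\le\eta|\delta|+Cs^2$.*

*(c) If $\lambda\le1$, then $\|\Phi(x)-\Phi(\tilde x)\|\le(1+C\max\{s,\tilde s\})\,\|x-\tilde x\|$.*

The proof is in Appendix C.1.

### 4.2 The Critical Autonomy Threshold

**Proposition 1 (Critical Threshold).** *For every $d\ge1$, there is a unique $b_c(d)$ such that $\lambda>1$ for $b<b_c(d)$ and $\lambda<1$ for $b>b_c(d)$. It satisfies*

$$2d-2<b_c(d)<2d.$$

*Moreover, $\lambda>d/(d+1)$ for all $b>0$.*

The proof is in Appendix C.2. Clients above the benchmark are less willing to join than those below it, but in high dimension they are far more numerous. The two effects balance at $b\approx2d$.

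### 4.3 Capture Time Analysis

**Theorem 2 (Persistence Below the Threshold).** *Under Assumptions 1 and 2, let $b<b_c(d)$. For every $K$, there is $c>0$ such that w.h.p. $|S_r|\ge cN$ in every round $2\le r\le e^{cN}$ before the model first leaves the ball $\{|\theta|\le K\}$. Conversely, for every $b>0$, w.h.p. $\tau\le e^{CN\log N}$.*

We say that the mean-field orbit *unravels* if $\bar y_r$ is bounded and $\bar s_r\to0$.

**Theorem 3 (Unraveling Above the Threshold).** *Under Assumptions 1 and 2, let $d\ge3$ and $b>b_c(d)$.*

*(a) For every $K$, there is $s_*>0$ such that every orbit with $|\bar y_1|\le K$ and $\bar s_1\le s_*$ unravels, and satisfies $\sup_r|\bar y_r-\bar y_1|\le C\bar s_1$.*

*(b) Whenever the orbit unravels, $\bar y_r$ has a limit $\theta_\infty$, and*

$$\tau=\frac{\log N}{d\log(1/\lambda)}+O_P(1),\qquad z_{i^\star}=\theta_\infty+O_P(N^{-1/d}). \tag{5}$$

The proofs appear in Appendices C.3–C.6. By part (a), training can end arbitrarily close to *any* model, including one where the clients are sparse.

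The main difficulty is the last stage of part (b). Once few clients remain, the mean-field approximation fails, and an irregular group of nearby clients could sustain participation for a long time. The model's location also depends on these same clients. We show that irregular regions are too sparse for any path to remain inside them, and that the process cannot cross many regular regions without being captured.

### 4.4 Unimodal Populations

For the following populations, the threshold governs training from every initial model. Superscripts denote coordinates.

**Assumption 3 (Unimodal Mean Estimation).** *The losses are $F_i(\theta)=\frac12|\theta-z_i|^2$. The density $f$ is even in each coordinate $z^k$ and strictly decreasing in $|z^k|$.*

After a translation and a rotation, this includes every nondegenerate Gaussian. The population optimum and the mode of $f$ are both at $0$.

**Theorem 4 (Sharp Transition from Any Initial Model).** *Under Assumptions 1–3, consider a cold start from any $\theta_0$.*

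*(a) If $b<b_c(d)$, then for every $\varrho>0$ there are $r_0$ and $c>0$ such that w.h.p.*

$$|S_r|\ge cN\quad\text{and}\quad|\theta_r|_\infty\le\varrho\qquad\text{for all }r_0\le r\le e^{cN}.$$

*(b) If $b>b_c(d)$ and $d\ge3$, then (5) holds, with $\theta_\infty^k=\gamma_k\theta_0^k$ for some $\gamma_1,\dots,\gamma_d\in(0,1)$.*

The proof is in Appendix C.7. Below the threshold, the capture time is $\exp(N^{1+o(1)})$. Above it, the final model retains a fixed fraction of its initial error, however many clients are available. In particular, the feedback loop does not bring the model to the most common client type, because participation disappears first.

## 5 Extension to Noisy Gradients

Fresh gradient noise can keep the benchmark away from zero, so Theorem 1 does not extend to it. The threshold still separates two levels of participation. Let $\Phi_\varsigma$ be the map (3) with $g(y)$ and $g(y+\delta)$ each perturbed by an arbitrary random vector of norm at most $\varsigma$.

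**Proposition 2 (Threshold under Small Noise).** *Under Assumptions 1 and 2, consider orbits of $\Phi_\varsigma$ from a fixed state, as $\varsigma\to0$. If $b<b_c(d)$, the participating fraction is bounded below, uniformly in $\varsigma$, while the model stays in a fixed ball. If $b>b_c(d)$, $d\ge3$, and the initial benchmark is small enough, this fraction falls to $O(\varsigma^d)$ within $O(\log(1/\varsigma))$ rounds.*

The proof is in Appendix D.

## 6 Conclusion

In this paper, we showed that clients who compare themselves with the current participants eventually leave the model to one of them. The time this takes changes from exponential to logarithmic at an autonomy level of about twice the dimension.

Several cases remain open. We have not determined the capture time at $b=b_c(d)$, or above it when $d\le2$. Outside Assumption 3, we do not claim that every cold start unravels above the threshold. Our result on noisy gradients concerns only the mean-field map.

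## A Related Work

**Feedback between models and participants.** The closest work is Anonymous (2027), from which we take the rule (1)–(2). Their critical thresholds concern participation chains that do not depend on the model, and their multi-round heterogeneous bound assumes static participation. Hashimoto et al. (2018) showed that loss-dependent retention can amplify disparities between groups. Sinha & Chatterjee (2026) identified initializations that permanently starve one model in two-group clustered FL. These analyses follow finitely many groups, whereas we follow the selection from $N$ individual clients down to one.

**Selection with a shrinking scale.** For quadratic losses, (3) is a delayed mean-shift iteration (Cheng, 1995; Yamasaki & Tanaka, 2023) whose bandwidth is reset by the selected points. It also resembles iterated outlier removal with a re-estimated scale (Johansen & Nielsen, 2013). Repeated removal of extreme points contracts the configuration in Jante's law process (Kennerberg & Volkov, 2017). That a geometrically shrinking scale can halt an optimizer early is known for estimation-of-distribution algorithms (Grahl et al., 2005), and Theorem 3(a) rests on the same effect. The last two models draw fresh points at every step, while our clients are fixed and may return.

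**Absorption times.** A transition between logarithmic and exponential absorption times is classical for epidemics (Andersson & Djehiche, 1998). We borrow the usual division into a deterministic stage and a final stochastic stage. Here the final stage is a walk in a random environment, which we handle with a counting argument of the kind used in percolation theory.

## B Finite Population Analysis

Let $\beta=b\mu^2/8$. For a center $a$ and a scale $\sigma$, define

$$e_j=e^{-\beta|z_j-a|/\sigma},\qquad \Sigma=\Sigma(a,\sigma)=\sum_je_j,\qquad \Delta_i=\min_{j\ne i}|z_j-z_i|.$$

A state is *$\varepsilon$-locked* if some client with $|g_i(y)|\le s$ is the only participant in all later rounds with probability at least $1-\varepsilon$.

**Lemma 2 (Solo Runs).** *Fix the population. Let $x$ satisfy $|y-a|\le\sigma$ and $|g_i(y)|\le s\le\sigma$, and put $L=1+\log^+(\sigma/\Delta_i)$. If $n\ge C(L+\log(2+\Sigma/\varepsilon))$, then the state after $n$ rounds is $\varepsilon$-locked with probability at least $e^{-CL\Sigma}$. The constants depend only on $b,\mu,\eta$.*

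*Proof.* Let $x^{(k)}$ be the state reached from $x$ if $i$ participates alone for $k$ rounds. Put $\alpha=(1-\eta\mu)^{-1}\in(1,2]$ and $\rho_k=4\sigma\mu^{-1}\alpha^{-k}$. We have $|y-z_i|\le\sigma/\mu$ and $|y+\delta-z_i|\le2\sigma/\mu$. Each gradient step on $F_i$ contracts the distance to $z_i$ by at least the factor $\alpha$. Hence, for all $k\ge0$,

$$|y^{(k)}-z_i|\le\rho_k,\qquad|g_i(y^{(k)})|\le s^{(k)}\le\rho_k.$$

Using $w(u)\le e^{b-bu}$ and $|z_i-a|\le2\sigma/\mu$, we obtain for $j\ne i$

$$p_j(x^{(k)})\le e^{2b}\exp(-2\beta\alpha^k|z_j-z_i|/\sigma)\le Ce_j\exp(-\beta\alpha^k\Delta_i/\sigma).$$

At $x^{(k)}$, let $\Pi=\prod_{j\ne i}(1-p_j)$. Since $p_i\ge1/2$ and $p_j\le w(0)<1$, the next non-empty draw is $\{i\}$ with probability

$$\frac{p_i\Pi}{1-(1-p_i)\Pi}\ge\frac{\Pi}{2-\Pi}\ge\Pi^2\ge\exp\Big(-C\sum_{j\ne i}p_j\Big).$$

Therefore, from $x^{(n)}$, client $i$ remains alone forever with probability at least

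$$\exp\Big(-C\,\Sigma\sum_{k\ge n}\exp(-\beta\alpha^k\Delta_i/\sigma)\Big).$$

For $n=0$ the inner sum is at most $CL$, so the chain follows this path with probability at least $e^{-CL\Sigma}$. For $n$ as in the statement, the expression is at least $1-\varepsilon$. □

*Proof of Theorem 1.* Any average of the losses is $\mu$-strongly convex and $1$-smooth. Thus

$$|\theta_{r+1}|\le(1-\eta\mu)|\theta_r|+\eta\max_i|z_i|.$$

It follows that $|\theta_r|\le K:=\max\{|\theta_0|,|\theta_1|,\max_i|z_i|/\mu\}$, and that $s_r\le2K$ for $r\ge2$. Apply Lemma 2 with $a=0$, $\sigma=2K$, $\Sigma\le N$, and $L$ maximized over the clients. Each block of $n$ rounds ends in an $\varepsilon$-locked state with conditional probability at least $e^{-CLN}$.

Such a state is reached almost surely, so $\mathbb P(\tau<\infty)\ge1-\varepsilon$ for every $\varepsilon$. After time $\tau$, the iteration is gradient descent on $F_{i^\star}$. □

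Under Assumption 2, w.h.p. the initial state is admissible, $K\le CN$, and $\min_i\Delta_i\ge N^{-3}$. Taking $\varepsilon=1/N$ gives $L,n\le C\log N$. This proves the bound $\tau\le e^{CN\log N}$ in Theorem 2.

## C Large Population Analysis

### C.1 Properties of the Mean-Field Map

*Proof of Lemma 1.* Substitute $z=y-sv$, and let $H=\nabla^2\phi(0)$. For $s\ge0$, define

$$u_s(v)=\int_0^1\nabla^2\phi(tsv)\,v\,\mathrm dt,\qquad q_{y,s}(\phi,v)=w(|u_s(v)|)\,f_\phi(y-sv).$$

Then $g(y)=su_s(v)$, so $\mathbb E\,p(x)=s^dZ_{y,s}$, where $Z_{y,s}=\mathbb E\int q_{y,s}\,\mathrm dv$.

We have $\mu|v|\le|u_s(v)|\le|v|$, and $u_s(v)$ is $M|v|^2$-Lipschitz in $s$. Since $|w'|\le bw$, both $q_{y,s}$ and its Lipschitz constant in $(y,s)$ are at most $Ce^{-c|v|}$. The region $1\le|v|\le2$ contributes at least $c$ to $Z_{y,s}$, because $f$ is positive and continuous. This proves (a).

Write $\mathbb E_{y,s}$ for the expectation over $(\phi,v)$ with weight $q_{y,s}/Z_{y,s}$. The same bounds show that, whenever $|\chi(\phi,v)|\le(1+|v|)^2$,

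$$|\mathbb E_{y,s}\chi|\le C,\qquad|\mathbb E_{y,s}\chi-\mathbb E_{\tilde y,\tilde s}\chi|\le C(|y-\tilde y|+|s-\tilde s|). \tag{6}$$

Under $\mathbb E_{y,0}$, conditionally on $\phi$, the vector $U=Hv$ has density proportional to $w(|u|)$. It is therefore symmetric, with $\mathbb E_{y,0}|U|=\lambda$, whatever the Hessian and the density are.

Let $G=\nabla\phi(sv+\delta)$, so that $\delta'=-\eta\,\mathbb E_{y,s}G$ and $s'=\mathbb E_{y,s}|G|$. Since $G=sU+H\delta+O(s^2(1+|v|)^2)$, equation (6) gives

$$\delta'=-\eta\,\mathbb E_{y,0}[H]\,\delta+O(s^2),\qquad s'=\mathbb E_{y,0}|sU+H\delta|+O(s^2).$$

The last expectation is at most $\lambda s+|\delta|$. By symmetry and convexity, it is at least $\lambda s$. Also $|G|\ge\mu s/2$ when $|v|\ge1$, which gives $s'\ge cs$. This proves (b).

For (c), put $t=\|x-\tilde x\|$ and $\sigma=\max\{s,\tilde s\}$. Then $|\tilde G|\le\sigma(1+|v|)$, $|G-\tilde G|\le t(1+|v|)$, and

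$$G-\tilde G=(s-\tilde s)U+H(\delta-\tilde\delta)+O(\sigma t(1+|v|)^2).$$

In $\Phi(\tilde x)$, replace $\mathbb E_{\tilde y,\tilde s}$ by $\mathbb E_{y,s}$. In the resulting difference with $\Phi(x)$, replace $\mathbb E_{y,s}$ by $\mathbb E_{y,0}$. By (6), each replacement costs $O(\sigma t)$. Thus

$$|\delta'-\tilde\delta'|\le\tfrac12|\delta-\tilde\delta|+C\sigma t,\qquad|s'-\tilde s'|\le\lambda|s-\tilde s|+|\delta-\tilde\delta|+C\sigma t.$$

Together with $|y'-\tilde y'|\le|y-\tilde y|+|\delta-\tilde\delta|$, this proves (c). □

### C.2 Critical Autonomy Threshold

*Proof of Proposition 1.* The sign of $\lambda-1$ is that of $J(b)=\int_0^\infty(u-1)u^{d-1}w(u)\,\mathrm du$. We have $J(0+)=+\infty$ and

$$J'(b)=-\int_0^\infty(u-1)^2u^{d-1}w(1-w)\,\mathrm du<0.$$

Put $t=u-1$ and $\omega(t)=(1+t)_+e^{-t}$. Then $\omega(t)>\omega(-t)$ for $t>0$, because $\log\frac{1+t}{1-t}>2t$ on $(0,1)$. Also $2w=e^{-bt/2}\operatorname{sech}(bt/2)$. For $d\ge2$ and $b=2d-2$, pairing $t$ with $-t$ gives

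$$2J=\int_{\mathbb R}t\,\omega(t)^{d-1}\operatorname{sech}(bt/2)\,\mathrm dt>0.$$

For $d\ge1$ and $b=2d$, integration by parts and the same pairing give

$$2J=-\frac1d\int_{\mathbb R}(\omega^d)'\operatorname{sech}(bt/2)\,\mathrm dt=-\int_{\mathbb R}\omega^d\operatorname{sech}(bt/2)\tanh(bt/2)\,\mathrm dt<0.$$

This locates the unique root.

Finally, let $Y$ be the logistic variable with $\mathbb P(Y>u)=w(u)$, which has mean $1$. Since $Y_+$ and $Y_+^d$ are positively correlated,

$$\lambda=\frac d{d+1}\,\frac{\mathbb EY_+^{d+1}}{\mathbb EY_+^d}\ge\frac d{d+1}\,\mathbb EY_+>\frac d{d+1}.\qquad\square$$

For $d\ge3$ we therefore have $\lambda>3/4$, and Lemma 1(b) yields

$$V(\Phi(x))\le\lambda s+3|\delta|+Cs^2\le\lambda V(x)+Cs^2. \tag{7}$$

### C.3 One-Step Concentration Bound

Fix $K$. For $|a|,\sigma\le K$, the *cell* $Q=Q(a,\sigma)$ consists of the states with $|y-a|\le\sigma$ and $\sigma/2\le s\le2\sigma$. Put $m=N\sigma^d$. With $e_i$ as in Appendix B, define

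$$\psi_i(x)=\left(1,\ \frac{g_i(y+\delta)}\sigma,\ \frac{|g_i(y+\delta)|}\sigma\right),\qquad h_i(x)=\big(e_i,\ p_i(x)\psi_i(x)\big).$$

For a Borel set $B\subseteq\mathbb R^d$, let

$$D_B(Q)=\frac1m\sup_{x\in Q}\Big|\sum_{i:z_i\in B}h_i(x)-N\,\mathbb E[h_1(x)\mathbf 1_{z_1\in B}]\Big|.$$

Write $D=D_{\mathbb R^d}$. Then $D\le D_B+D_{B^c}$, and $D_B$ depends only on the clients with minimizers in $B$.

**Lemma 3 (One-Step Concentration).** *There is $\varepsilon_0>0$ such that the following hold for all cells and all $0<\varepsilon\le\varepsilon_0$.*

*(a) For every $B$, $\ \mathbb P(D_B(Q)>\varepsilon)\le C\varepsilon^{-C}e^{-c\varepsilon^2m}$.*

*(b) Fix a population with $D(Q)\le\varepsilon$. Then $\Sigma(a,\sigma)\le Cm$. From every $x\in Q$, with probability at least $1-Ce^{-c\varepsilon^2m}$, the next active set and state satisfy*

$$|S|\ge cm,\qquad\|X'-\Phi(x)\|\le C\varepsilon\sigma.$$

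*Proof.* The bound $w(u)\le e^{b-bu}$ gives

$$p_i(x)\le Ce_i^2\qquad\text{whenever }|y-a|\le\sigma,\ s\le2\sigma. \tag{8}$$

On $Q$ we also have $|\psi_i|\le C(1+|z_i-a|/\sigma)$. Hence $|h_i|\le Ce_i$, and $h_i$ is $(Ce_i/\sigma)$-Lipschitz on $Q$. Since $f$ is bounded, $N\,\mathbb Ee_1\le Cm$.

For (a), take a $c\varepsilon\sigma$-net of $Q$, of size at most $C\varepsilon^{-(2d+1)}$. At each net point, every coordinate of the sum has bounded independent terms with total variance at most $Cm$. By Bernstein's inequality, the deviation exceeds $\varepsilon m/2$ with probability at most $Ce^{-c\varepsilon^2m}$. Similarly, $\Sigma\le Cm$ except with probability $e^{-cm}$. On that event, the Lipschitz bound extends the estimate from the net to $Q$.

For (b), the first coordinate of $h_i$ gives $\Sigma\le Cm$. Let $\iota_i$ indicate that $i$ joins the first draw, and let $\psi$ be any coordinate of $\psi_i(x)$. For $|t|\le c$, equation (8) gives

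$$\log\mathbb Ee^{t(\iota_i-p_i)\psi}\le p_i(e^{t\psi}-1-t\psi)\le p_it^2\psi^2e^{|t\psi|}\le Ct^2e_i.$$

By Chernoff's bound and $D(Q)\le\varepsilon$, with the stated probability,

$$\Big|\sum_i\iota_i\psi_i-N\,\mathbb E[p_1\psi_1]\Big|\le2\varepsilon m.$$

The vector $N\,\mathbb E[p_1\psi_1]$ has norm at most $Cm$, and its first coordinate is at least $cm$ by Lemma 1(a). For small $\varepsilon_0$, the draw therefore has at least $cm$ members and is not repeated. Dividing by the first coordinate proves the claim. □

### C.4 Persistence Below the Threshold

*Proof of Theorem 2.* Let $|y|\le K$. Since $p(x)$ is a decreasing function of $|g(y)|$, the two are negatively correlated. Hence

$$s'\le\mathbb E|g(y)|+|\delta|\le K+\mathbb E|z|+s/2. \tag{9}$$

Choose $s_+>\max\{\bar s_1,\,2K+2\mathbb E|z|\}$. Since $\lambda>1$, Lemma 1(b) gives $s_0,c_0>0$ such that $s'>s$ for $s\le s_0$, and $s'\ge c_0s$ for $s\le s_+$. Choose $0<s_-<\min\{\bar s_1,s_0,c_0s_0\}$.

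On the compact set of states with $|y|\le K$ and $s\in[s_-,s_+]$, we then have $s'\in(s_-,s_+)$. By continuity, $s'\in[s_-+\varepsilon,s_+-\varepsilon]$ there, for every sufficiently small fixed $\varepsilon>0$.

Cover this set by finitely many cells, and apply Lemma 3 with accuracy a small multiple of $\varepsilon$. W.h.p. the population is such that, from every state in the set,

$$|S|\ge cN\quad\text{and}\quad\|X'-\Phi(x)\|\le\varepsilon \tag{10}$$

hold except with probability $Ce^{-2cN}$. Also $s_1\in[s_-,s_+]$ w.h.p., and (10) keeps the benchmark in this interval. A union bound over $e^{cN}$ rounds completes the proof. The upper bound on $\tau$ was proved in Appendix B. □

### C.5 The Final Stage of Capture

**Lemma 4 (Capture in Bounded Time).** *Let $d\ge3$ and $\lambda<1$. Fix $a\in\mathbb R^d$ and $A,\varepsilon>0$. There are $R,T$ such that, for all large $N$, the population has the following property with probability at least $1-\varepsilon$. From every admissible state with $|y-a|+s\le AN^{-1/d}$, with probability at least $1-\varepsilon$, capture occurs within $T+1$ rounds and $|z_{i^\star}-a|\le2RN^{-1/d}$.*

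*Proof.* Move the origin to $a$, and measure lengths, gradients and benchmarks in units of $N^{-1/d}$. A cell of scale $\sigma$ now has $m=\sigma^d$. For a large integer $\ell$, set

$$\Lambda=\ell^{5d+5},\qquad R=\exp(\ell^{d+2}),\qquad T=\lceil\exp(\ell^{4d})\rceil.$$

We let $N\to\infty$ first and then $\ell\to\infty$. Constants do not depend on $\ell$.

A *site* is a point $u\in\mathbb Z^d$ with $|u|\le3R$. A *grid cell* is $Q(u,\sigma)$ for a site $u$ and an integer $\sigma\in[\ell,\Lambda]$. A state with $|y|\le2R$ and $s\in[\ell,\Lambda]$ lies in the grid cell $Q(u,\lceil s\rceil)$, where $u$ is the site nearest to $y$.

Put $\lambda_1=(1+\lambda)/2$. The quadratic term of (7) vanishes in these units as $N\to\infty$. By Lemma 3(b), there is thus a constant $\varepsilon_1>0$ such that

$$\mathbb P\big(V(X')>\lambda_1V(x)\big)\le Ce^{-cs^d} \tag{11}$$

whenever $x$ lies in a grid cell with $D\le\varepsilon_1$.

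**Step 1: the population.** Let $B_u$ be the ball of radius $\Lambda^2$ around $u$. Call $u$ *bad* if either of the following holds:

- $D_{B_u}(Q(u,\sigma))>\varepsilon_1/2$ for some grid cell centered at $u$;
- $B_u$ contains two minimizers at distance less than $e^{-\ell}$.

By Lemma 3(a) and a count of the expected number of close pairs,

$$\mathbb P(u\text{ is bad})\le C\Lambda e^{-c\ell^d}+C\Lambda^{2d}e^{-d\ell}\le e^{-\ell}.$$

We claim that the following events hold with probability tending to one.

- **(E1)** Every grid cell has $D_{B_u^c}(Q(u,\sigma))\le\varepsilon_1/2$.
- **(E2)** Every grid cell with $\sigma\ge\ell^2$ has $D\le\varepsilon_1$.
- **(E3)** The minimizers of norm at most $3R$ are at least $R^{-2}$ apart.
- **(E4)** No ball of radius $7\Lambda^3$ around a site contains $\Lambda$ bad sites with pairwise distances greater than $2\Lambda^2$.

There are at most $CR^d\Lambda$ grid cells. For (E1), the bound $|h_i|\le Ce_i$ gives $\mathbb ED_{B_u^c}\le Ce^{-c\Lambda}$, and Markov's inequality applies. For (E2), Lemma 3(a) gives a failure probability of at most $Ce^{-c\ell^{2d}}$ per cell, which suffices because $2d>d+2$. For (E3), the expected number of violating pairs is at most $CR^{-d}$.

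Event (E4) depends only on the clients with $|z_i|\le4R$. Their number is binomial with bounded mean. As $N\to\infty$, they are therefore within total variation distance $o(1)$ of a marked Poisson process. Under the Poisson law, sites with disjoint balls $B_u$ are bad independently, each with probability at most $2e^{-\ell}$. Hence (E4) fails with probability at most

$$CR^d\,(C\Lambda^{3d}e^{-\ell})^\Lambda+o(1),$$

which tends to zero.

Fix a population satisfying (E1)–(E4). By (E1), every grid cell whose center is not bad has $D\le\varepsilon_1$. Call an admissible state *interior* if $|y|\le R$ and $V\le\Lambda$. Call it *clean* if, in addition, no bad site is within distance $\Lambda^2$ of $y$. Below, "locked" means $(1/\ell)$-locked. The initial state is interior for large $\ell$.

**Step 2: the probability of locking.** We claim that a locked state is reached within $2\Lambda$ rounds with probability at least

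$$\pi_1=\exp(-C\ell^{3d+2})\ \text{ from an interior state},\qquad\pi_2=\exp(-C\ell^{d+1})\ \text{ from a clean state}.$$

Take $\sigma=\ell^2$ in the first case and $\sigma=\ell$ in the second, and run the chain until $s<\sigma$. As long as $V$ contracts by the factor $\lambda_1$ in each round, this lasts at most $C\log\Lambda$ rounds and moves $y$ by at most $C\Lambda$. The cells encountered then have $D\le\varepsilon_1$, by (E2) or by cleanness. By (11), all these contractions occur with probability at least $1-Ce^{-c\ell^d}\log\Lambda\ge1/2$.

Now apply Lemma 2, centered at the nearest site, with scale $\sigma$ and $n=\Lambda$. Lemma 3(b) gives $\Sigma\le C\sigma^d$. In the first case, (E3) gives $L\le C\ell^{d+2}$. In the second, the nearest site is not bad, so $\Delta_i\ge e^{-\ell}$ and $L\le C\ell$. This proves the claim.

**Step 3: the benchmark stays small.** From every interior state,

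$$\mathbb P(V(X')>\Lambda)\le\exp(-c\ell^{5d}). \tag{12}$$

For $s\ge\ell^5$, this follows from (11) and (E2). For $s<\ell^5$, the event requires a participant with $|g_i(y+\delta)|>\Lambda/3$. Such a client has $|z_i-u|\ge\Lambda/4$, where $u$ is the site nearest to $y$. Conditioning on a non-empty draw costs a factor of at most $2$. By (8) and (E2), the probability is at most

$$C\,\Sigma(u,\ell^5)\,e^{-\beta\Lambda/(4\ell^5)}\le C\ell^{5d}e^{-\beta\ell^{5d}/4}.$$

**Step 4: the chain locks before it escapes.** Let $\zeta$ be the first time at which the state is locked or is not interior. By Step 2 and $4d>3d+2$,

$$\mathbb P(\zeta>T)\le(1-\pi_1)^{\lfloor T/(2\Lambda)\rfloor}\to0.$$

By (12),

$$\mathbb P(\zeta\le T,\ V(X_\zeta)>\Lambda)\le T\exp(-c\ell^{5d})\to0.$$

It remains to bound the probability that $|y|>R$ at time $\zeta$. Suppose this happens. Up to that time, $y$ moves by at most $\Lambda$ per round. For $1\le j\le J:=\lfloor R/\Lambda^4\rfloor-1$, let $y^*_j$ be the first point of the path with norm at least $j\Lambda^4$. Consider the piece of the path from $y_j^*$ until it first moves a distance $6\Lambda^3$ from $y_j^*$. This piece ends before $\zeta$.

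For each $k=0,\dots,\Lambda-1$, the piece contains a point whose distance from $y_j^*$ is in $[5k\Lambda^2,5k\Lambda^2+\Lambda]$. If none of these states were clean, each would have a bad site within distance $\Lambda^2$. These $\Lambda$ sites would be more than $2\Lambda^2$ apart, contradicting (E4). Hence every piece contains a clean state. Different pieces are at distance at least $\Lambda^4/2$, so they are more than $2\Lambda$ rounds apart.

Let $t_1$ be the first clean time, and $t_{k+1}$ the first clean time after $t_k+2\Lambda$. We have shown that escape implies $t_J<\zeta$. By Step 2 and the strong Markov property,

$$\mathbb P(t_J<\zeta)\le(1-\pi_2)^{J-1}\to0,$$

because $\log J\sim\ell^{d+2}$.

With probability tending to one, we thus have $\zeta\le T$, and $X_\zeta$ is both interior and locked. A client with $|z_i|\le R+\Lambda/\mu\le2R$ then captures the model in the next round with probability at least $1-1/\ell$. All bounds are uniform over the initial state. □

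### C.6 Unraveling Above the Threshold

*Proof of Theorem 3.* For (a), equation (7) gives $V(\Phi(x))\le\lambda_1V(x)$ whenever $|y|\le K+1$ and $V(x)$ is small enough, where $\lambda_1=(1+\lambda)/2$. Since $|\delta|\le V$, the total movement of $y$ is at most $3\bar s_1/(1-\lambda_1)$. This is less than $1$ for small $s_*$, so the claim follows by induction.

For (b), the same contraction applies eventually, so $\sum_r\bar s_r<\infty$. By (7) and Lemma 1(b),

$$V(\bar x_{r+1})\le\lambda V(\bar x_r)(1+C\bar s_r),\qquad\bar s_{r+1}\ge\lambda\bar s_r(1-C\bar s_r).$$

Since every $\bar s_r$ is positive, it follows that $c\lambda^r\le\bar s_r\le C\lambda^r$. Hence $\bar y_r$ converges, and $|\bar y_r-\theta_\infty|\le C\bar s_r$.

Fix a large integer $k$, and put

$$n=\Big\lfloor\frac{\log N}{d\log(1/\lambda)}\Big\rfloor-k,\qquad m_r=N\bar s_r^{\,d},\qquad\varepsilon_r=m_r^{-2/5},\qquad Q_r=Q(\bar y_r,\bar s_r).$$

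For $r\le n$ we have $m_r\ge c\lambda^{-d(k+n-r)}$. Apply Lemma 3(a) to each deterministic cell $Q_r$ with accuracy $\varepsilon_r$, and apply Lemma 3(b) whenever $X_r\in Q_r$. The total failure probability is at most

$$\sum_{r\le n}Cm_r^C\exp(-cm_r^{1/5}),$$

which tends to zero as $k\to\infty$, uniformly in $N$.

Let $E_r=\|X_r-\bar x_r\|$. By Chebyshev's inequality, $E_1\le N^{-2/5}$ w.h.p. Outside the failure event, Lemma 1(c) gives

$$E_{r+1}\le(1+C\bar s_r)E_r+C\varepsilon_r\bar s_r\qquad\text{whenever }X_r\in Q_r.$$

The product of the factors $1+C\bar s_r$ is bounded. Moreover, $\varepsilon_r\bar s_r$ is of order $N^{-2/5}\lambda^{r(1-2d/5)}$, which grows geometrically because $d\ge3$. Therefore $E_r\le C\varepsilon_r\bar s_r$ as long as the earlier states lie in their cells, with $C$ independent of $k$. For large $k$ this is at most $\bar s_r/2$, which implies $X_r\in Q_r$. By induction, $X_r\in Q_r$ for all $r\le n$.

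In particular, $|S_{n+1}|\ge cm_n>1$, so $\tau>n$. The state $X_n=(y,\delta,s)$ also satisfies

$$|y-\theta_\infty|+s\le C\bar s_n\le C\lambda^{-k}N^{-1/d}.$$

Apply Lemma 4 with the deterministic center $a=\theta_\infty$. It holds simultaneously for all such states, so the dependence of $X_n$ on the population is harmless. With probability arbitrarily close to one, we obtain $n<\tau\le n+T+1$ and $|z_{i^\star}-\theta_\infty|\le2RN^{-1/d}$, where $k,T,R$ do not depend on $N$. This is (5). □

### C.7 Unimodal Populations

*Proof of Theorem 4.* Let $\bar z(y,s)=\mathbb E[p(x)z]/\mathbb E\,p(x)$. Under $\Phi$, the model $y+\delta$ is replaced by $(1-\eta)(y+\delta)+\eta\bar z(y,s)$. We first show that

$$0<\bar z^k(y,s)/y^k<1\ \text{ if }y^k\ne0,\qquad\bar z^k(y,s)=0\ \text{ if }y^k=0. \tag{13}$$

Suppose $y^k>0$. Reflection in the hyperplane $z^k=y^k$ preserves $p$, and $f$ is larger on its lower side. Hence $\bar z^k<y^k$. Reflection in $z^k=0$ preserves $f$, and $p$ is larger on its upper side. Hence $\bar z^k>0$. The other cases follow by symmetry.

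**Part (a).** We may assume $\varrho<1$. Put $A_0=|\theta_0|_\infty+1$, and take $s_\pm$ from Appendix C.4 with $K=\sqrt d\,A_0$. By (13) and compactness, there is $\varepsilon_2>0$ such that

$$|\bar z(y,s)|_\infty\le A-\varepsilon_2\quad\text{whenever }|y|_\infty\le A,\ \ \varrho\le A\le A_0,\ \ s\in[s_-,s_+].$$

Use (10) with $\varepsilon\le\eta\varepsilon_2/2$. For such $A$, the bounds $|\theta_{r-1}|_\infty,|\theta_r|_\infty\le A$ imply $|\theta_{r+1}|_\infty\le A-\eta\varepsilon_2/2$.

Consequently, while (10) holds, $\max\{\varrho,|\theta_{r-1}|_\infty,|\theta_r|_\infty\}$ never increases, and it reaches $\varrho$ within a bounded number of rounds. It is initially at most $A_0$ w.h.p. The model therefore stays in the ball of radius $K$, and w.h.p. (10) holds for $e^{cN}$ rounds.

**Part (b).** The orbit satisfies $\bar y_1=\theta_0$, $\bar y_2=(1-\eta)\theta_0$, and

$$\bar y_{r+2}=(1-\eta)\bar y_{r+1}+\eta\bar z(\bar y_r,\bar s_r).$$

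A coordinate that starts at zero stays there. By symmetry, consider one with $\theta_0^k>0$. By (13), $t_r:=\bar y_r^k$ is positive, and $\bar z^k(\bar y_r,\bar s_r)=\kappa_rt_r$ with $\kappa_r\in(0,1)$. The quantity $W_r=t_{r+1}+\eta t_r$ satisfies $W_1=\theta_0^k$ and

$$\kappa_rW_r\le W_{r+1}=W_r-\eta(1-\kappa_r)t_r\le W_r. \tag{14}$$

Hence $W_r$ has a limit $W_\infty$, and $t_r\to W_\infty/(1+\eta)$. It follows that $\bar y_r\to\theta_\infty$, $\bar\delta_r\to0$, and $\bar z(\bar y_r,\bar s_r)\to\theta_\infty$.

By (9), $s^\dagger=\limsup_r\bar s_r$ is finite. Suppose it is positive. Then $\bar z(\theta_\infty,s^\dagger)=\theta_\infty$ by continuity, and (13) forces $\theta_\infty=0$. Take a subsequence along which $\bar s_{r+1}\to s^\dagger$ and $\bar s_r\to s\le s^\dagger$. Lemma 1(b) gives $s>0$, so $s^\dagger$ is the last coordinate of $\Phi(0,0,s)$.

This coordinate is $s$ times the mean of $u$ under the weight $u^{d-1}w(u)\tilde f(su)$, where $\tilde f$ is the spherical average of $f$. Since $\tilde f$ is decreasing, that mean is at most $\lambda$. Thus $s^\dagger\le\lambda s<s^\dagger$, a contradiction. The orbit therefore unravels, and Theorem 3(b) applies.

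Finally, $y^k-\bar z^k(y,s)=s\,\mathbb E_{y,s}v^k$. This expectation vanishes at $y^k=0$, and it is Lipschitz in $y$ by (6). Hence $1-\kappa_r\le C\bar s_r$, which is summable. By (14),

$$0<\theta_0^k\prod_r\kappa_r\le W_\infty\le\theta_0^k,$$

so $\gamma_k=W_\infty/((1+\eta)\theta_0^k)$ lies in $(0,1)$. □

## D Extension to Noisy Gradients

*Proof of Proposition 2.* Since $|w'|\le bw$, the perturbation multiplies each participation probability by a factor between $e^{-b\varsigma/s}$ and $e^{b\varsigma/s}$. Together with $\mathbb E_{y,s}|G|\le Cs$, this gives

$$\|\Phi_\varsigma(x)-\Phi(x)\|\le C\varsigma\qquad\text{for }|y|\le K,\ \ \varsigma\le s\le K.$$

If $\lambda>1$, the interval $[s_-,s_+]$ of Appendix C.4 therefore remains invariant for small $\varsigma$, while $|y|\le K$. The participating fraction is then at least $cs_-^d$.

If $\lambda<1$, equation (7) gives $V(\Phi_\varsigma(x))\le\lambda_1V(x)$ whenever $V(x)$ is small enough and $s\ge C_1\varsigma$, for a large constant $C_1$. As in Theorem 3(a), the model moves by at most $1$ during these rounds. Hence $s<C_1\varsigma$ within $O(\log(1/\varsigma))$ rounds. At that point, the participating fraction is at most

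$$C\,\mathbb E\exp\big(-b\mu|z-y|/(C_1\varsigma)\big)\le C\varsigma^d.\qquad\square$$
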